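# Gradient Variance, Initialization, and the Overfitting Time of Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of quantum neural networks (QNNs) suggest that stochastic gradient descent (SGD) generalizes better when the gradient variance $\sigma^2$ is small and the initial risk $\varepsilon$ is low. We determine how much these two properties can guarantee. Consider $m$ examples, $K\gg\max\{m,\sigma^{-2}\}$ trainable gates, and $T$ steps of size $\eta$. We construct a QNN on polylogarithmically many qubits whose gradients have norm at most $\sigma$ everywhere and whose training loss never exceeds $\varepsilon$. Its population risk nevertheless rises to $1-\varepsilon-o(1)$ by the time $\eta T\approx\varepsilon^{-1}\max\{m/K,\sigma^{-2}\}$. For small step sizes no QNN overfits earlier, up to a factor $m^\delta$ for any fixed $\delta>0$. Thus the protections offered by a large sample and by a small variance do not multiply: only the stronger one counts. In the construction, SGD itself computes a locally decodable encoding of the training set. We also determine the worst-case generalization gap as a function of the variance before this time.

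## 1 Introduction

A quantum neural network is a parameterized circuit trained by a classical optimizer. With $K$ trainable gates and $m$ examples, its generalization gap is $\tilde O(\sqrt{K/m})$ [3]. This says nothing when $K\gg m$, and QNNs can fit random labels [4]. Guarantees for large circuits must therefore use information beyond the gate count.

Yang, Xie and Xu [1] use information about the optimization. For a normalized loss and observable, their Theorem 4.12 bounds the expected gap of SGD by

$$
\frac{2\eta\sqrt K}{m}\sum_{t<T}(1+\eta\kappa)^{T-1-t}\big(\mathbb E\|\nabla R_S(\theta_t)\|+\sigma\big),\tag{1}
$$

where $R_S$ is the empirical risk, $\sigma^2$ bounds the gradient variance, and $\kappa$ is of order $K$. Their Lemma 4.15 controls the gradient norms through the initial risk. They conclude that low variance and a good initialization improve generalization.

Bound (1) is vacuous once the *training time* $\tau=\eta T$ exceeds $1/K$ by a logarithmic factor, so it is natural to ask how far it can be improved. From initial risk $\varepsilon$, SGD with small steps travels a distance $O(\sqrt{\varepsilon\tau})$. If the example-dependent part of the loss were linear in the parameters, the gap would be $O(\sigma\sqrt{\varepsilon\tau/m})$. Training would then be safe until $\tau\approx m/(\varepsilon\sigma^2)$, however large $K$ is. We show that no such bound holds for QNNs, and we find the one that does.

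- **A network that overfits despite both properties.** Its gradients are uniformly small and it starts with loss at most $\varepsilon$ on every input. SGD keeps it accurate on the training set and makes it wrong almost everywhere else. This takes time at most $m^\delta\tau_*$, where
$$\tau_*=\frac1\varepsilon\max\Big\{\frac mK,\frac1{\sigma^2}\Big\}.$$
- **Matching upper bounds.** For small step sizes, every QNN has gap $O(\sqrt{\tau/\tau_*})$.
- **The dependence on the variance.** With no assumption on the initial risk, the worst-case gap of multi-pass SGD with small steps, over linear and quadratic losses, is
$$\min\{1,\sigma\sqrt\tau\}\cdot\min\big\{1,\sqrt{K\tau/m},\sqrt{K/m}\big\}$$
up to a factor $m^\delta$, for $1/K\ll\tau\le K$. In particular, it does not depend on $\sigma$ once $\sigma^2\ge1/\tau$.

## 2 Related Work

**Generalization of QNNs.** Stability bounds for QNNs are due to Yang et al. [1] and, for data re-uploading circuits, Zhu et al. [2]. Both follow Hardt, Recht and Singer [7], and both are exponential in $T$ for constant step sizes. Caro et al. [3] give a bound that improves when few gates move during training. Rodriguez-Grasa et al. [5] prove PAC-Bayes bounds in terms of norms of the learned channels. Kempkes et al. [6] relate the risk of a trained circuit to its gradient covariance and Hessian. We know of no published lower bound on the gap of SGD-trained QNNs under constraints on the variance and the initial risk.

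**Data-dependent stability and lower bounds.** In classical learning, Kuzborskij and Lampert [8] linked stability to the initial risk, and Zhou, Liang and Zhang [9] linked the gradient variance to random-label experiments. Zhang et al. [10] prove exponential lower bounds on the stability of non-convex SGD, but instability does not imply overfitting. Lower bounds on the gap itself are known in convex optimization [11, 12, 13]. From these we take the idea of penalizing the examples that were not seen.

**Locally decodable codes.** We use the classical line decoder for Reed–Muller codes [15], which is smooth in the sense of Katz and Trevisan [14]. The closest earlier idea is due to Briët, Dvir and Gopi [16]. They show that locally decodable codes correspond to failures of uniform convergence for functions on the Boolean cube with small derivatives. Their result provides a bad parameter vector. We need SGD to reach one, from a fixed initialization and nearly as early as the upper bounds permit. Networks designed so that SGD performs a computation appear in Abbe and Sandon [17]. Our circuit adapts uniformly controlled rotations [18].

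## 3 Problem Setup

### 3.1 Quantum Neural Networks

As in [1], a QNN with $K$ trainable gates outputs

$$f_\theta(x)=\mathrm{Tr}\big(O\,U(\theta)\rho(x)U(\theta)^\dagger\big),\qquad U(\theta)=V_1e^{-i\theta_1P_1/2}\cdots V_Ke^{-i\theta_KP_K/2}V_{K+1}.$$

Here $\rho(x)$ is the input state, the $V_k$ are fixed unitaries, the $P_k$ are single-qubit Pauli operators, and $O$ is an observable. For $z=(x,y)$ we write $\ell(\theta;z)=\ell(f_\theta(x);y)$. Our lower bounds use the *linear loss* $(1-yf)/2$, with $O$ the Pauli $Z$ on one qubit. This is the probability that one measurement returns the wrong label.

### 3.2 SGD and the Generalization Gap

The sample $S=(z_1,\dots,z_m)$ is i.i.d. The population and empirical risks are $R$ and $R_S$. SGD performs the updates $\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t;z_{i_t})$ with independent uniform indices $i_t$. We put

$$\tau=\eta T,\qquad \mathrm{gen}(T)=\mathbb E\big[R(\theta_T)-R_S(\theta_T)\big].$$

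The lower bounds also hold when each epoch follows a permutation chosen independently of $S$.

### 3.3 Main Assumptions

**Assumption 3.1 (Normalized Loss).** We have $\|O\|\le1$. Each map $\ell(\cdot\,;y):[-1,1]\to[0,1]$ is 1-Lipschitz and has a 1-Lipschitz derivative.

By [1, Lemmas C.1 and C.2], $\ell(\theta;z)$ is then $\sqrt K$-Lipschitz in $\theta$, and its gradient is $3K$-Lipschitz.

**Assumption 3.2 (Variance; Assumption 4.10 of [1]).** For every dataset $S$ and every $\theta$,
$$\frac1m\sum_i\|\nabla\ell(\theta;z_i)-\nabla R_S(\theta)\|^2\le\sigma^2.$$

**Assumption 3.3 (Initialization).** The point $\theta_0$ is deterministic and $R(\theta_0)\le\varepsilon$.

A *$(K,\sigma,\varepsilon)$-problem* is a choice of network, loss, distribution and initialization satisfying these assumptions. Throughout, $A\ge1$ and $\delta\in(0,1)$ are arbitrary constants, $m$ is sufficiently large in terms of them, and

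$$K\le m^A,\qquad \sigma\ge m^{-A},\qquad m^{-A}\le\varepsilon\le1,\qquad 0<\eta\le1/(3K).$$

The notations $O(\cdot)$ and $\mathrm{polylog}=(\log m)^{O(1)}$ hide dependence on $A$ and $\delta$ only.

## 4 Main Results

All proofs are in Appendix C.

### 4.1 Lower Bounds via Locally Decodable Codes

**Theorem 4.1 (Overfitting from a Good Initialization with Small Gradients).** Suppose that $K\ge m^\delta\max\{m,\sigma^{-2}\}$. There is a $(K,\sigma,\varepsilon)$-problem with the linear loss, on polylog qubits, in which $\|\nabla\ell(\theta;z)\|\le\sigma$ and $\ell(\theta_0;z)\le\varepsilon$ for all $\theta$ and $z$. With probability at least $1-1/m$:

(a) every training example has loss at most $\varepsilon$ at every iteration;

(b) $R(\theta_T)\ge1-\varepsilon-m^{-\delta/2}$ for all $T$ with $\eta T\ge m^\delta\tau_*$.

**Remark 4.2.** Take $K=\lceil m^{1+\delta}\rceil$, $\sigma=1$ and $\varepsilon=1/4$. The variance is then smaller than its worst-case value by a factor of order $K$, so this is the low-noise regime of [1, Remark 4.13]. The gap is $1/2-o(1)$ or more at time $\tau\approx4m^\delta$. At that time, expression (1) with its exponential factor deleted is $O(m^{-1/2+3\delta/2})$, and so is $\sigma\sqrt{\varepsilon\tau/m}$. Neither is a valid bound.

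**Remark 4.3.** Suppose that a network stores one bit per input in its own direction of parameter space. Changing the loss on that input by a constant requires a move of order $1/\sigma$. Storing $m$ bits therefore requires a distance of order $\sqrt m/\sigma$, as in the linear case.

Our network instead recovers each bit as the parity of a few random positions of a codeword. No position is read often, so the gradient is small. All bits share the same positions, so a distance of about $1/\sigma$ suffices. The loss also contains the parity checks of the code. They are mutually consistent, and SGD satisfies them layer by layer. A slow clock turns the decoder on once the codeword is complete.

To describe the gap before overfitting is complete, define

$$\Psi(D)=\min\{1,\sigma D\}\cdot\min\big\{1,\;D\sqrt{K/m},\;\sqrt{K/m}\big\}.$$

**Theorem 4.4 (Variance-Dependent Lower Bound).** Suppose that $K\ge m^\delta$, $T\ge m^{1+\delta}$ and $m^\delta/K\le\tau\le K$. There is a $(K,\sigma,1)$-problem with the linear loss, on polylog qubits, such that
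$$\mathrm{gen}(t)\ge m^{-\delta}\,\Psi(\sqrt\tau)\qquad\text{for all }t\ge T.$$

### 4.2 Matching Upper Bounds

**Theorem 4.5 (Variance- and Initialization-Dependent Upper Bounds).** Put $D^2=\min\{K,\ \varepsilon\tau+(1+K\tau)\sigma^2\eta\tau\}$. Every $(K,\sigma,\varepsilon)$-problem, on any number of qubits, satisfies:

(a) $|\mathrm{gen}(T)|=O\big(D\min\{\sigma,\sqrt{K/m}\}\big)$;

(b) $|\mathrm{gen}(T)|=O\big(\min\{1,\sigma D\}\sqrt{K\log m/m}\big)$;

(c) $|\mathrm{gen}(T)|=O\big(\sigma D^2\sqrt{K/m}\big)$, provided that $KD^2\ge1$ and $\ell(f;y)$ is a polynomial of degree at most two in $f$.

**Corollary 4.6 (Sharpness).**

(a) Suppose that $\eta\le\varepsilon^2/(3\max\{K,\sigma^2m\})$. Every $(K,\sigma,\varepsilon)$-problem has $|\mathrm{gen}(T)|=O(\sqrt{\tau/\tau_*})$. If $K\ge m^\delta\max\{m,\sigma^{-2}\}$, some problem has $\mathrm{gen}(T)\ge1-2\varepsilon-o(1)$ for all $\tau\ge m^\delta\tau_*$.

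(b) If $K\le m^{-\delta}\max\{m,\sigma^{-2}\}$, every problem has $\sup_T|\mathrm{gen}(T)|=o(1)$.

(c) Suppose that the hypotheses of Theorem 4.4 hold and $K\sigma^2\eta\tau\le1$. The supremum of $\mathrm{gen}(T)$ over $(K,\sigma,1)$-problems with linear or quadratic loss lies between $m^{-\delta}\Psi(\sqrt\tau)$ and $O(\sqrt{\log m})\,\Psi(\sqrt\tau)$.

**Remark 4.7.** The two properties singled out in [1] behave differently.

- *Initialization.* Lowering the initial risk always helps. It lengthens the safe training time in proportion to $1/\varepsilon$, and by no more.
- *Variance.* Lowering $\sigma^2$ from $K$ all the way to $K/m$ leaves $\tau_*$ unchanged. Below that level, $\tau_*=1/(\varepsilon\sigma^2)$ no longer depends on $m$. It is simply the time before which SGD cannot move far enough to change the difference between the losses of two examples.

**Remark 4.8.** These are worst-case statements about specially built circuits. They do not contradict the correlation between variance and gap observed experimentally in [1]. The lower bounds allow every $\eta\le1/(3K)$, while the matching statements need the additional step-size conditions in Corollary 4.6. The condition in part (c) holds automatically when $\sigma^2\tau\le1$, which is the range where the variance affects the rate.

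## 5 Conclusion

Up to a factor $m^\delta$, we have determined how long small gradient variance and a good initialization protect a QNN from overfitting under SGD with small steps. Three questions remain. The only polynomial loss in the construction is the rate of the code, and we do not know whether that loss is necessary. We have not proved Theorem 4.5(c) for general smooth losses. Our bounds also do not match in general when the term $K\sigma^2\eta\tau^2$ dominates $D^2$.

## References

[1] J. Yang, W. Xie, X. Xu. Stability and generalization of quantum neural networks. arXiv:2501.12737, 2025.

[2] C. Zhu, H. Yao, Y. Liu, X. Wang. Optimizer-dependent generalization bound for quantum neural networks. arXiv:2501.16228, 2025.

[3] M. C. Caro et al. Generalization in quantum machine learning from few training data. *Nature Communications* 13, 2022.

[4] E. Gil-Fuster, J. Eisert, C. Bravo-Prieto. Understanding quantum machine learning also requires rethinking generalization. *Nature Communications* 15, 2024.

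[5] P. Rodriguez-Grasa et al. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964, 2026.

[6] M. Kempkes et al. Cautious optimism for deep parameterized quantum circuits. arXiv:2607.21409, 2026.

[7] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[8] I. Kuzborskij, C. H. Lampert. Data-dependent stability of stochastic gradient descent. ICML, 2018.

[9] Y. Zhou, Y. Liang, H. Zhang. Understanding generalization error of SGD in nonconvex optimization. *Machine Learning* 111, 2022.

[10] Y. Zhang et al. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

[11] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[12] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

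[13] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[14] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.

[15] S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science* 6, 2012.

[16] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. ITCS, 2017. arXiv:1609.06355.

[17] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[18] M. Möttönen, J. J. Vartiainen, V. Bergholm, M. M. Salomaa. Quantum circuits for general multiqubit gates. *Physical Review Letters* 93, 2004.

[19] K. Temme, S. Bravyi, J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters* 119, 2017.

[20] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

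## Appendix A: Notation

| Symbol | Meaning in the construction |
|---|---|
| $n,\ d,\ q$ | message length, number of code cells, locality of the code |
| $Q=3q+1$ | number of qubits that read cells |
| $k$ | number of trainable angles combined in one reading of a cell |
| $w_j,\ v_j,\ u_j$ | angle of cell $j$, $\ v_j=\sin w_j$, $\ u_j=\operatorname{artanh}v_j$ |
| $\gamma$ | effective step size of the cells |
| $p,\ \lambda$ | base weight of an encoding test, total weight of the decoding tests |
| $\zeta=e^{-\Theta}$ | an inverse-polynomial tolerance |

## Appendix B: Auxiliary Lemmas

The first lemma describes a Reed–Muller code together with the intermediate values of its encoder.

**Lemma B.1 (Layered Smooth Code).** There is an integer $q\ge10$, of size polylog, with the following property. For every $d_0\in[q,m^A]$ there are $d\in[d_0/q,d_0]$ *code cells*, arranged in layers $0,\dots,r$ with $1\le r\le q$, such that:

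(a) Layer 0 consists of $n\ge m^{-\delta/4}d$ *message cells*. Every other cell $j$, called a *parity cell*, has a nonempty set $\mathrm{pa}(j)$ of at most $q$ parents in the preceding layer. No cell has more than $q$ children.

(b) Call $c\in\{\pm1\}^d$ a *codeword* if $c_j=\prod_{i\in\mathrm{pa}(j)}c_i$ for all parity cells $j$. For each message cell $a$ there is a random set $J_a$ of at most $q$ parity cells, taking at most $d$ values, such that $\Pr[j\in J_a]\le q/d$ for all $j$, and $\prod_{j\in J_a}c_j=c_a$ for every codeword.

*Proof.* Let $\mathbb F$ be the smallest field of order $2^b\ge(\log m)^{10A/\delta}$, and put $q=2b|\mathbb F|$. Let $r$ be the largest integer with $2b|\mathbb F|^r\le d_0$, so $1\le r\le A\log_2m$. Fix $\mathbb F_0\subset\mathbb F$ of size $h=\lfloor|\mathbb F|/(2r)\rfloor$, and identify $\mathbb F$ linearly with $\mathbb F_2^b$.

A string of $n=bh^r$ bits is the table on $\mathbb F_0^r$ of a unique polynomial $P$ of degree less than $h$ in each variable. Layer $i$ holds the bits of $P$ on $\mathbb F^i\times\mathbb F_0^{r-i}$, written as signs. Then $b|\mathbb F|^r\le d\le2b|\mathbb F|^r$, which gives the range of $d$. Since $4r\le(\log m)^2\le|\mathbb F|^{\delta/(5A)}$, we have
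$$n/d\ge\tfrac12(4r)^{-r}\ge\tfrac12m^{-\delta/5}\ge m^{-\delta/4}.$$

By interpolation in coordinate $i$, each value in layer $i$ is an $\mathbb F$-linear combination of $h$ values in layer $i-1$. The coefficients sum to one, so this map is onto $\mathbb F$. Each bit is therefore a nonempty parity of at most $bh$ earlier bits. Each bit has at most $b|\mathbb F|$ children. This proves (a).

Let cell $a$ hold a bit of $P(s)$, and choose $s'\in\mathbb F^r\setminus\{0\}$ uniformly. The polynomial $t\mapsto P(s+ts')$ has degree at most $|\mathbb F|-2$, so its values sum to zero. In characteristic two this says $P(s)=\sum_{t\ne0}P(s+ts')$. Let $J_a$ consist of the corresponding bits in layer $r$. A given cell belongs to $J_a$ with probability at most $(|\mathbb F|-1)/(|\mathbb F|^r-1)\le|\mathbb F|^{1-r}\le q/d$. ∎

We next turn classical tests into a circuit. Consider $2d$ cells. A *test* is a list of at most $Q$ cells, with repetitions allowed, together with a rule for when it fails. To run it at $v\in[-1,1]^{2d}$, draw an independent sign of mean $v_j$ for each entry $j$ of the list and apply the rule to these signs. Suppose that each input $z$ has a finite family of tests with nonnegative weights summing to at most one. Let $L_z(v)$ be the weighted sum of their failure probabilities.

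**Lemma B.2 (From Tests to a QNN).** Let $k$ be a power of two with $Q(2d+k)\le K$. There are a QNN with $K$ trainable gates, with the linear loss and all labels $+1$, and linear maps $\theta\mapsto w^s\in\mathbb R^{2d}$ for $s=1,\dots,Q$, such that:

(a) For every $w$, some $\theta$ has $w^1=\dots=w^Q=w$. At any such point $\ell(\theta;z)=L_z(\sin w)$. An SGD step on $z$ keeps the $w^s$ equal and acts by
$$w_j\leftarrow w_j-\frac{\eta k}{Q}\cos(w_j)\,\partial_jL_z(\sin w).$$

(b) Suppose that a subfamily of tests reads each cell with total weight at most $\varrho$, counted with multiplicity. Its contribution to $\ell(\theta;z)$ has gradient norm at most $\varrho\sqrt{kd}$ at every $\theta\in\mathbb R^K$.

If there are $m^{O(1)}$ inputs and tests, then $O(Q+\log m)$ qubits suffice.

*Proof.* Take a block-diagonal matrix with $\lceil2d/k\rceil$ Hadamard blocks of size $k$, and let $H$ consist of its first $2d$ rows. Its entries lie in $\{0,\pm1\}$, it has at most $2d+k$ columns, and $HH^\top=kI$. Use $Q$ parameter blocks $\theta^s$ and put $w^s=H\theta^s$. Surplus trainable gates act on an idle qubit.

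Encode $z$ as a basis state. A fixed unitary prepares a control register holding a test and a uniform cyclic shift, with amplitudes equal to the square roots of their probabilities. Unused weight goes to a test that never fails. The shift assigns consecutive entries of the test's list to consecutive reading qubits, modulo $Q$.

Reading qubit $s$ starts in $|0\rangle$ and receives the rotations $e^{-i\theta^s_lY/2}$ in turn. Suppose that it is assigned cell $j$. Fixed gates, controlled by the register, conjugate the $l$-th rotation by $X$ if $H_{jl}=-1$, and by a swap with a spare qubit if $H_{jl}=0$. The qubit ends in the state $e^{-iw^s_jY/2}|0\rangle$, whose $X$-expectation is $\sin w^s_j$.

Apply Hadamard gates to the reading qubits, compute the failure bit into a fresh qubit, and measure $Z$ there. Different control values are orthogonal, and for each of them the reading qubits are in a product state before the failure bit is computed. Hence $(1-f_\theta)/2$ is the failure probability.

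Thus $\ell(\theta;z)=\Phi_z(\sin w^1,\dots,\sin w^Q)$, where $\Phi_z$ is invariant under cyclic shifts and $\Phi_z(v,\dots,v)=L_z(v)$. At equal arguments, each derivative $\partial\Phi_z/\partial v^s_j$ therefore equals $\partial_jL_z/Q$. Since $HH^\top=kI$, an SGD step changes $w^s$ by $-\eta k\nabla_{w^s}\ell$. This proves (a).

For (b), qubit $s$ reads cell $j$ with weight at most $\varrho/Q$. A failure probability is affine in the mean of each sign, with slope at most $1/2$ in absolute value. The squared gradient norm is thus at most $k\cdot2dQ\cdot(\varrho/2Q)^2\le kd\varrho^2$. ∎

**Lemma B.3 (One Step).** Let $|w|<\pi/2$, $|s|\le1/2$ and $w'=w+s\cos w$. Then $|w'|<\pi/2$, and the function $u(w)=\operatorname{artanh}(\sin w)$ satisfies $u(w')-u(w)=\vartheta s$ for some $\vartheta\in[2/3,2]$.

*Proof.* Between $w$ and $w'$ the cosine stays in $[\frac12\cos w,\frac32\cos w]$. Apply the mean value theorem with $u'=1/\cos$. ∎

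The last lemma combines the usual PAC-Bayes change of measure with an exact inversion of Gaussian noise, in the spirit of probabilistic error cancellation [19].

**Lemma B.4 (Gaussian Deconvolution).** Let $\psi$ be a real trigonometric polynomial of degree at most two in each of $K$ variables. Put $\tilde\psi=e^{-\Delta/(2K)}\psi$, where $\Delta$ is the Laplacian. The supremum norm and Lipschitz constant of $\tilde\psi$ are at most $e^2$ times those of $\psi$, and $\psi(\theta)=\mathbb E_{N(\theta,I/K)}\tilde\psi$. With $\mathcal P=N(\theta_0,I/K)$, for all $\theta$,

$$\psi(\theta)-\tfrac K2\|\theta-\theta_0\|^2\le\log\mathbb E_{\mathcal P}\,e^{\tilde\psi}.\tag{2}$$

*Proof.* Bernstein's inequality gives $\|\partial_l^2\psi\|_\infty\le4\|\psi\|_\infty$. So $\Delta/(2K)$ has norm at most 2 on this space, and $e^{-\Delta/(2K)}$ has norm at most $e^2$. It commutes with directional derivatives, which gives the Lipschitz bound. Convolution with $N(0,I/K)$ acts as $e^{\Delta/(2K)}$. Inequality (2) is the Donsker–Varadhan inequality, since $\mathrm{KL}(N(\theta,I/K)\,\|\,\mathcal P)=K\|\theta-\theta_0\|^2/2$. ∎

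## Appendix C: Proofs of Main Results

### C.1 The Memorizing Network

Both lower bounds use the same network. It is built from an integer $T_0$ and a weight $\lambda$ that satisfy

$$T_0\ge m^{1+\delta},\quad D_0^2:=\varepsilon\eta T_0\le2K,\quad d_*:=\min\{K,KD_0^2\}\ge m^\delta,\quad m^{-2A}\le\lambda\le1-\varepsilon/2.\tag{3}$$

**Parameters.** Take $q$ from Lemma B.1 and set

$$Q=3q+1,\quad\Theta=\lceil(4A+10)\ln m\rceil,\quad\zeta=e^{-\Theta},\quad\Lambda=20q\Theta,\quad\gamma=1/\lfloor T_0/\Lambda\rfloor.$$

Use the code with $d_0=d_*/(100\Lambda Q^2)$. Let $k\ge1$ be the smallest power of two with $k\ge16d\Lambda Q/D_0^2$. Put

$$p=\frac{\gamma Q}{\eta k},\qquad\mu=\frac{\lambda}{pd},\qquad\sigma_0=q\sqrt{k/d}.$$

We have $k\le1+32d\Lambda Q/D_0^2\le1+K/(3Q)$, so $Q(2d+k)\le K$. Also $\Lambda/T_0\le\gamma\le2\Lambda/T_0$, $d\ge d_*/\mathrm{polylog}$ and $d_*\ge D_0^2/2$. Hence $k/d\le\mathrm{polylog}/D_0^2$, and

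$$\frac{\varepsilon}{\mathrm{polylog}}\le pd\le\frac\varepsilon8,\qquad\sigma_0\le\frac{\mathrm{polylog}}{D_0},\qquad n\ge m^{-\delta/2}d_*,\qquad m\gamma\le m^{-\delta/2}.\tag{4}$$

Since $\zeta\le m^{-4A-10}$, we also have $\mu q\zeta\le1/4$, $\zeta\le\lambda/(md)$ and $\zeta\le\varepsilon/2$.

**Tests.** Add $d$ *clock cells* to the $d$ code cells. An input is a pair $z=(a,\xi)$, where $a$ is a message cell and $\xi=\pm1$. Its tests are as follows.

1. For each message cell, with weight $p$: read it twice, and fail if the signs differ.
2. For each parity cell, with weight $2p$: read it once and each parent three times, and fail if the product is $-1$.
3. For each clock cell, with weight $2p$: read it, and fail if the sign is $-1$.
4. With weight $2p\zeta$: read $a$, and fail if the sign differs from $\xi$.
5. With total weight $\lambda$: read a uniformly random clock cell twice, and read $J_a$. Fail if both clock signs are $+1$ and the product over $J_a$ differs from $\xi$.

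Tests 1–4 have total weight at most $4pd\le\varepsilon/2$, so Lemma B.2 applies. Tests 1–3 do not depend on $z$. Call their contribution $\ell_0(\theta)$.

Tests 1–3 read each cell with weight at most $8pq\le q/d$. Tests 4–5 read each cell with weight at most $\lambda q/d$. By Lemma B.2(b), for all $\theta$ and $z$,

$$\|\nabla\ell_0(\theta)\|\le\sigma_0,\qquad\|\nabla\ell(\theta;z)-\nabla\ell_0(\theta)\|\le\lambda\sigma_0.\tag{5}$$

In particular, Assumption 3.2 holds whenever $\lambda\sigma_0\le\sigma$.

**Initialization.** Start with all $w^s$ equal. Message cells start at $w_j=-\beta\zeta/m$, with $\beta\in[1/8,1/4]$ to be chosen. Parity cells start at 0, and clock cells start at $u_j=-(8q+1)\Theta$. By symmetry the clock cells stay equal. We index them by $\circ$ and put $g=(1+v_\circ)/2\le e^{2u_\circ}$. The initial loss on every input is at most $\varepsilon/2+g^2\le\varepsilon$.

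**Dynamics.** Define

$$\mathrm{err}_z=\frac12\Big(1-\xi\,\mathbb E\prod_{i\in J_a}v_i\Big),\qquad C_j=3v_j^2\sum_{l:\,j\in\mathrm{pa}(l)}v_l\prod_{i\in\mathrm{pa}(l)\setminus\{j\}}v_i^3,$$

$$B_j=\frac{\mu d}{2}\,g^2\xi\;\mathbb E\Big[\mathbf 1[j\in J_a]\prod_{i\in J_a\setminus\{j\}}v_i\Big].$$

Test 5 contributes $\lambda g^2\,\mathrm{err}_z$ to the loss, and $|B_j|\le\mu qg^2/2$. By Lemma B.2(a), a step on $z=(a,\xi)$ is $w_j\leftarrow w_j+\gamma\cos(w_j)F_j$, where

$$F_j=\begin{cases}v_j+C_j+\zeta\xi\,\mathbf 1[j=a]&\text{for a message cell},\\ \prod_{i\in\mathrm{pa}(j)}v_i^3+C_j+B_j&\text{for a parity cell},\\ 1-\mu g\,\mathrm{err}_z&\text{for a clock cell}.\end{cases}\tag{6}$$

Here $|F_j|\le3q+2+\mu q$, and $\gamma\mu q=\lambda q\eta k/(Qd)\le1/9$. So $\gamma|F_j|\le1/2$, and Lemma B.3 applies at every step.

### C.2 Training the Network

Let $t_1$ be the least integer with $\omega:=(1+\gamma)^{t_1}\ge m^4$. Then $\omega\le2m^4$ and $\gamma t_1\le\Theta$. For a training set with $z_i=(a_i,\xi_i)$, put

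$$W_i=m\gamma\sum_{t<t_1}(1+\gamma)^{-t-1}\mathbf 1[i_t=i],\qquad X_a=\sum_{i:\,a_i=a}\xi_iW_i.$$

Let $c$ be the codeword with $c_a=\operatorname{sign}(X_a-\beta)$ on message cells, where $\operatorname{sign}0=1$.

**Lemma C.1 (Examples Receive Nearly Equal Weight).** The event $\mathcal W=\{\max_i|W_i-1|\le1/100\}$ has probability at least $1-1/m$.

*Proof.* Each $W_i$ is a sum of independent variables in $[0,m\gamma]$ and has mean $1-1/\omega$. By Chernoff's inequality and a union bound, $\mathcal W$ fails with probability at most $2m\exp(-\Omega(1/(m\gamma)))$. Now use (4).

If each epoch is a permutation, $\mathcal W$ holds surely. The factors $(1+\gamma)^{-t-1}$ vary within an epoch by at most $(1+\gamma)^m=1+o(1)$, and an incomplete epoch contributes at most $m\gamma=o(1)$. ∎

**Lemma C.2 (SGD Writes a Codeword).** Suppose that $|X_a-\beta|\ge m^{-2}$ for every message cell $a$, and that at least one of the following holds:

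(i) $\mu q\le1/4$;

(ii) $\xi_i=c_{a_i}$ for every training example.

Then, for all $t\ge T_0$ and all inputs $z=(a,\xi)$,

$$\big|\ell(\theta_t;z)-\ell_0(\theta_t)-\lambda\mathbf 1[\xi\ne c_a]\big|\le\zeta.\tag{7}$$

In case (ii), also $\ell(\theta_t;z_i)\le\varepsilon$ for all $i$ and all $t\ge0$.

*Proof.* In this proof, the *time* of step $t$ is $\gamma t$. Put $\nu=m^5\zeta$. Since $\zeta\le m^{-14}$, we have $10m^4q\nu^3\le\zeta$ and $3q\nu\le1/8$.

*Step 1: the decoder is initially off.* Since $F_\circ\le1$, Lemma B.3 shows that $u_\circ$ gains at most 2 per unit of time. Up to time $4q\Theta$ we therefore have $u_\circ\le-\Theta$. This gives

$$g\le\zeta^2,\qquad|B_j|\le\zeta,\qquad F_\circ\ge3/4.\tag{8}$$

*Step 2: the message is read.* For a message cell $a$, define

$$\bar w_a(t+1)=(1+\gamma)\bar w_a(t)+\gamma\zeta\xi_{i_t}\mathbf 1[a_{i_t}=a],\qquad\bar w_a(0)=-\beta\zeta/m.$$

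Then $|\bar w_a(t)|\le4m^4\zeta$ for $t\le t_1$, and $\bar w_a(t_1)=\omega\zeta(X_a-\beta)/m$.

We show by induction that all code cells satisfy $|w_j|\le\nu$ up to step $t_1$. While this holds, $|C_j|\le3q\nu^3$. A parity cell then has $|F_j|\le(3q+1)\nu^3+\zeta\le2\zeta$, so $|w_j(t)|\le2\zeta\gamma t\le\nu$.

For a message cell, the update differs from the linear recursion by at most $5\gamma q\nu^3$. This uses $|\sin w\cos w-w|\le|w|^3$ and $1-\cos w\le w^2$. Summing the amplified errors gives $|w_a-\bar w_a|\le5q\nu^3\omega\le\zeta$. Hence $|w_a|\le\nu$, which closes the induction.

By the hypothesis on $X_a$, it follows that $c_aw_a(t_1)\ge(m-1)\zeta$.

*Step 3: a change of signs.* Replace $w_j$ by $c_jw_j$ for each code cell, and replace $\xi$ by $c_a\xi$ in each input $(a,\xi)$. Because $c$ is a codeword and $\prod_{j\in J_a}c_j=c_a$, the equations (6) are unchanged. From step $t_1$ on we work in these coordinates, in which the target codeword is all ones.

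We claim that from step $t_1$ up to time $4q\Theta$,

$$v_j\ge4\zeta\ \text{ for message cells},\qquad w_j(t)\ge-2\zeta\gamma t\ \text{ for parity cells}.\tag{9}$$

Both hold at $t_1$. Suppose that they hold at step $t$. Then every code cell has $v_j\ge-\nu$. So any product of these values is at least $-\nu$, and any product of their cubes is at least $-\nu^3$. In particular, $C_j\ge-3q\nu v_j^2$. There are three cases.

- A message cell has $F_j\ge v_j-3q\nu v_j^2-\zeta\ge v_j/2$, so it increases.
- A parity cell with $w_j\le\nu$ has $F_j\ge-(3q+1)\nu^3-\zeta\ge-2\zeta$.
- A parity cell with $w_j>\nu$ has $F_j\ge-2\zeta-w_j/8\ge-w_j$, so it remains positive after the step.

This proves (9).

*Step 4: the codeword is written.* Call a code cell *set* if $u_j\ge\Theta$. A set cell has $v_j\ge1-2\zeta^2$.

For a message cell, $F_j\ge v_j/2$, and $\tanh u\ge\frac34\min\{u,1\}$ for $u\ge0$. By Lemma B.3, $u_j$ gains at least $\frac14\min\{u_j,1\}$ per unit of time. Starting from $u_j\ge\zeta$, it reaches 1 within time $5\Theta$, because $(5/4)^5>e$. It reaches $\Theta$ within a further $4\Theta$. So layer 0 is set from time $10\Theta$ until time $4q\Theta$.

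A parity cell whose parents are set has
$$F_j\ge1-6q\zeta^2-3q\nu-\zeta\ge3/4.$$
Its value $u_j$ is at least $-1$ by (9), and now gains at least $1/2$ per unit of time. It is therefore set within time $3\Theta$. By induction, layer $i$ is set from time $(10+3i)\Theta$ until time $4q\Theta$. Since $r\le q$ and $q\ge10$, all code cells are set at time $4q\Theta$.

*Step 5: the codeword persists and the decoder turns on.* Suppose that all code cells are set. Then $C_j\ge0$, and message cells have $F_j>0$. Parity cells have $F_j\ge1-6q\zeta^2+B_j$.

In case (i), $|B_j|\le1/8$ and $\mu g\,\mathrm{err}_z\le1/4$. In case (ii), every training input has $\xi=1$ in the new coordinates. Then $B_j\ge0$ and $\mathrm{err}_z\le q\zeta^2$, so again $\mu g\,\mathrm{err}_z\le1/4$. In both cases all code cells increase and $F_\circ\ge3/4$. By induction, the code cells stay set forever.

Together with (8), this shows that $u_\circ$ gains at least $1/2$ per unit of time throughout training. So $u_\circ\ge\Theta$ from time $(16q+4)\Theta$ on, and $(16q+4)\Theta\le\Lambda\le\gamma T_0$.

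Return to the original coordinates. For $t\ge T_0$ we have $g^2\ge1-2\zeta^2$ and $|\mathrm{err}_z-\mathbf 1[\xi\ne c_a]|\le q\zeta^2$. Test 4 contributes at most $2p\zeta\le\zeta/4$. This proves (7).

In case (ii), a training example has $g^2\mathrm{err}_z\le\zeta^4$ up to time $4q\Theta$, and $g^2\mathrm{err}_z\le q\zeta^2$ afterwards. Its loss is thus always at most $\varepsilon/2+\zeta\le\varepsilon$. ∎

### C.3 Proof of Theorem 4.1

Take $T_0=\lceil m^\delta\tau_*/\eta\rceil$, $\lambda=1-\varepsilon/2$ and $\beta=1/4$. The hypothesis on $K$ gives

$$m^\delta\max\{m/K,\sigma^{-2}\}\le D_0^2\le K+1.$$

Hence $d_*\ge m^{1+\delta}$ and $T_0\ge3KD_0^2\ge m^{1+\delta}$, so (3) holds. By (4), $2\sigma_0\le\sigma$ and $n\ge m^{1+\delta/2}$. By (5), all gradients have norm at most $\sigma$.

Let $a$ be uniform on the message cells, and let $\xi=1$. On the event $\mathcal W$, we have $X_a\ge0.99$ if $a$ occurs in $S$, and $X_a=0$ otherwise. So $c_a=1$ exactly on the cells that occur in $S$, and Lemma C.2 applies in case (ii). This proves (a). For $T\ge T_0$, inequality (7) and $\ell_0\ge0$ give

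$$R(\theta_T)\ge\lambda(1-m/n)-\zeta\ge1-\varepsilon-m^{-\delta/2}.\qquad∎$$

### C.4 Proof of Theorem 4.4

Take $\varepsilon=1$ and $T_0=T$, so that $D_0^2=\tau$. Put $\lambda=\min\{\sigma/\sigma_0,\ pd/(4q)\}$, noting that $\sigma_0$, $p$ and $d$ do not depend on $\lambda$. By (4),

$$\lambda\ge\min\{1,\sigma\sqrt\tau\}/\mathrm{polylog}\ge m^{-2A}.$$

Thus (3), Assumption 3.2 and condition (i) of Lemma C.2 all hold.

Let $a$ be uniform on $n'=\min\{n,m\}$ of the message cells, and let $\xi$ be an independent fair sign. At most $m$ cells have $X_a\ne0$. For $\beta$ uniform on $[1/8,1/4]$, the probability that $|X_a-\beta|<m^{-2}$ for some $a$ is therefore at most $16/m$. Fix a value of $\beta$ for which this bound holds.

Put $Y_a=\sum_{i:\,a_i=a}\xi_i$. The indicator $\mathbf 1[\xi\ne c_a]$ has population mean $\frac12$ and empirical mean $\frac12-\frac1{2m}\sum_ac_aY_a$. The term $\ell_0$ cancels in the gap, so $|R-R_S|\le2\lambda$ always. By (7) and Lemma C.1, for $t\ge T$,

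$$\mathrm{gen}(t)\ge\frac{\lambda}{2m}\sum_a\mathbb E[c_aY_a\mid\mathcal W]-O(\lambda/m).$$

We claim that $c_aY_a\ge|Y_a|/2-2|X_a-Y_a|$. This is clear if $Y_a=0$. Otherwise $2\beta\le|Y_a|/2$, and the claim follows from

$$c_aY_a\ge|X_a-\beta|-|X_a-\beta-Y_a|\ge|Y_a|-2|X_a-Y_a|-2\beta.$$

Fix an index sequence in $\mathcal W$, which is independent of $S$, and put $M=m/n'\ge1$. For each of the $n'$ cells, $\mathbb EY_a^2=M$ and $\mathbb EY_a^4\le M+3M^2\le4M^2$. Hölder's inequality gives $\mathbb E|Y_a|\ge\sqrt M/2$. Moreover, $\mathbb E(X_a-Y_a)^2\le10^{-4}M$. So $\mathbb E[c_aY_a\mid\mathcal W]\ge\sqrt M/5$, and

$$\mathrm{gen}(t)\ge\frac\lambda{10}\sqrt{n'/m}-O(\lambda/m).$$

Finally, $n\ge m^{-\delta/2}\min\{K,K\tau\}$ by (4). The right-hand side is therefore at least $m^{-\delta}\Psi(\sqrt\tau)$. ∎

### C.5 Proof of Theorem 4.5

**Distance travelled.** We start from the descent estimate that underlies [1, Lemma 4.15]. Smoothness, Assumption 3.2 and $\eta\le1/(3K)$ give

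$$\mathbb ER_S(\theta_{t+1})\le\mathbb ER_S(\theta_t)-\tfrac\eta2\mathbb E\|\nabla R_S(\theta_t)\|^2+\tfrac32K\eta^2\sigma^2.$$

Summing over $t$ gives $\eta\sum_{t<T}\mathbb E\|\nabla R_S(\theta_t)\|^2\le2\varepsilon+3K\sigma^2\eta\tau$. Split $\theta_T-\theta_0$ into its drift and a martingale. Cauchy–Schwarz for the drift and orthogonality for the martingale yield

$$\mathbb E\|\theta_T-\theta_0\|^2\le2\tau(2\varepsilon+3K\sigma^2\eta\tau)+2\sigma^2\eta\tau.$$

The loss is $2\pi$-periodic in each coordinate. Let $\hat\theta$ be a representative of $\theta_T$ nearest to $\theta_0$. Then $\|\hat\theta-\theta_0\|^2\le\pi^2K$ as well, so

$$\mathbb E\|\hat\theta-\theta_0\|^2\le10D^2.\tag{10}$$

Put $G=R-R_S$. Then $\mathrm{gen}(T)=\mathbb EG(\hat\theta)$ and $\mathbb EG(\theta_0)=0$. Apply Assumption 3.2 to a dataset split as evenly as possible between two examples $z$ and $z'$. This gives $\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|\le3\sigma$. Hence $R-\ell(\cdot\,;z)$ and $G$ are $3\sigma$-Lipschitz. Each argument below applies equally to $-G$.

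**Part (a).** The bound $O(\sigma D)$ follows from the Lipschitz property and (10).

For the other bound, let $\chi_i$ be independent fair signs. The contraction inequality with an offset [20] states that if $|\phi_i(\theta)-\phi_i(\theta')|\le|\psi_i(\theta)-\psi_i(\theta')|$ for all $i,\theta,\theta'$, then for any function $b$,
$$\mathbb E\sup_\theta\Big[b+\sum_i\chi_i\phi_i\Big]\le\mathbb E\sup_\theta\Big[b+\sum_i\chi_i\psi_i\Big].$$
For $\alpha>0$, symmetrization and contraction give

$$\mathbb E\sup_\theta\big[\alpha G(\theta)-K\|\theta-\theta_0\|^2\big]\le2\,\mathbb E\sup_\theta\Big[\frac\alpha m\sum_i\chi_if_\theta(x_i)-\frac K2\|\theta-\theta_0\|^2\Big].$$

Each $f_\theta(x)$ is a trigonometric polynomial of degree at most one in each angle, bounded by 1. By (2), Jensen's inequality and $\cosh s\le e^{s^2/2}$, the right-hand side is at most $e^4\alpha^2/m$. So $\mathrm{gen}(T)\le e^4\alpha/m+10KD^2/\alpha$. Optimizing over $\alpha$ gives $O(D\sqrt{K/m})$.

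**Part (b).** Take a grid of mesh at most $m^{-3A-1}$ on the parameter torus, with $e^{O(K\log m)}$ points, and a $\frac12$-net of at most $5^K$ unit vectors. At a grid point, $G$ is an average of $m$ independent centered variables bounded by 1. Each directional derivative of $G$ is such an average with bound $3\sigma$. Hoeffding's inequality and a union bound give

$$\mathbb E\sup_\theta G^2=O(K\log m/m),\qquad\mathbb E\sup_\theta\|\nabla G\|^2=O(\sigma^2K\log m/m).$$

The passage from the grid to all $\theta$ costs $O(1/m)$ for $G$ and $O(\sigma/m)$ for $\nabla G$, because $G$ is $2\sqrt K$-Lipschitz and $\nabla G$ is $6K$-Lipschitz. The first estimate gives $O(\sqrt{K\log m/m})$. The second, with (10) and Cauchy–Schwarz, gives $O(\sigma D\sqrt{K\log m/m})$.

**Part (c).** Now $\psi_z=R-\ell(\cdot\,;z)$ has degree at most two in each angle. Put $h_z=\tilde\psi_z-\psi_z(\theta_0)$. By Lemma B.4, $h_z$ is $3e^2\sigma$-Lipschitz and $\mathbb E_{\mathcal P}h_z=0$. By Gaussian concentration, it is sub-Gaussian under $\mathcal P$ with variance proxy $V=9e^4\sigma^2/K$. Hence $\mathbb E_{\mathcal P}e^{h_z^2/(4V)}\le\sqrt2$.

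At each fixed parameter, $\mathbb E_zh_z=0$. Symmetrization, the bound $\cosh s\le e^{s^2/2}$ and convexity give

$$\mathbb E_S\,e^{\frac\alpha m\sum_ih_{z_i}}\le\mathbb E_{S,\chi}\,e^{\frac{2\alpha}m\sum_i\chi_ih_{z_i}}\le\mathbb E_S\,e^{\frac{2\alpha^2}{m^2}\sum_ih_{z_i}^2}\le\mathbb E_z\,e^{2\alpha^2h_z^2/m}.$$

Choose $\alpha^2=m/(8V)$ and apply (2) to $\alpha(G-G(\theta_0))$ at $\hat\theta$. Taking expectations and using Jensen's inequality and (10), we obtain $\alpha\,\mathrm{gen}(T)\le5KD^2+\log\sqrt2$. Since $KD^2\ge1$, this is the claimed bound. ∎

### C.6 Proof of Corollary 4.6

For (a), the upper bound is trivial if $\tau>\tau_*$. Otherwise, since $K\tau_*\ge1$,

$$(1+K\tau)\sigma^2\eta\le2K\tau_*\sigma^2\eta=\frac{2\eta}\varepsilon\max\{\sigma^2m,K\}\le\varepsilon.$$

So $D^2\le2\varepsilon\tau$, and Theorem 4.5(a) gives $O(\sqrt{\tau/\tau_*})$. The lower bound follows from Theorem 4.1.

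For (b), use $D\le\sqrt K$ in Theorem 4.5(a) and (b). The gap is $O\big(\min\{\sigma\sqrt K,\sqrt{K\log m/m}\}\big)=o(1)$.

For (c), the hypotheses give $\tau\le D^2\le3\tau$ and $KD^2\ge1$. The quantity $\Psi(D)$ is the minimum of six products. Each of them bounds the gap up to a factor $O(\sqrt{\log m})$, either by Theorem 4.5 or because $|\mathrm{gen}(T)|\le1$. Moreover, $\Psi(D)\le3\Psi(\sqrt\tau)$. The lower bound is Theorem 4.4. ∎
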